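# Approximation Schemes for Polling Place Control with Probabilistic Turnout

Claude

*Autonomous unpublished manuscript*

## Abstract

An election chair who selects the polling places also influences who votes. Fitzsimmons and Lev showed that this form of control is NP-complete in the plane and inapproximable with many candidates, and proposed studying voters whose probability of voting depends on distance. We show that in this model neither obstacle prevents nearly optimal control. Suppose that each voter's turnout decays no faster than a fixed power of distance, and that the voters live in a space of fixed dimension or on a network excluding a fixed minor. We give a randomized polynomial-time algorithm that opens exactly $k$ places and optimizes a candidate's expected plurality lead, as a fraction of the expected turnout, to within any fixed $\varepsilon$. The number of candidates is unrestricted. With sharp distance-bounds in the same spaces, we find a winning selection whenever some selection wins with an $\varepsilon$ margin in both votes and distances. The main tool represents balls of all radii at once, up to a $1+\varepsilon$ factor in the radius, by a random circuit of constant treewidth. Finally, approximating the lead is NP-hard on networks of maximum degree three, and for sharp distance-bounds in three dimensions.

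## 1 Introduction

Voting takes a trip, and the authority that runs an election decides how long that trip is. By opening some polling places and closing others it can raise the turnout of one party and lower that of another, without touching a ballot or a district line. Requiring a minimum number of places does not remove this power.

Fitzsimmons and Lev (2020) asked whether computational complexity stands in the way. In their model a voter participates exactly when an open place lies within their personal distance-bound. They identified two obstacles for the chair:

1. **Geography.** With two candidates control is easy on the line, but NP-complete in the plane.
2. **The number of candidates.** With many candidates control is NP-complete even on the line, and the largest size of a winning selection cannot be approximated.

Both reductions produce elections that turn on very few votes. A chair rarely has such precise information, and is more likely to ask which selection gives the best expected lead. Fitzsimmons and Lev close by proposing a model suited to this question, in which distance determines a probability of voting.

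The question is not a standard covering problem. Each additional place brings out opponents as well as supporters, so the objective is not monotone. A good selection may produce a tiny turnout, so an error that is small relative to the electorate can exceed all the votes cast. Voters also react to distance on different scales, since some walk and others drive. An algorithm therefore has to bound each tally both from above and from below, with small relative error, across all scales, while keeping the number of places exact.

In this paper we give a **randomized polynomial-time approximation scheme for polling place control with any number of candidates** (Theorem 8). It applies to turnout functions of bounded elasticity, in every fixed dimension and on all networks excluding a fixed minor, including planar road networks. In the same spaces it **finds a win in the original sharp model whenever a robust win exists** (Theorem 9). Both results rest on a **constant-treewidth representation of balls of all radii** (Theorem 2). We also show that the assumptions cannot simply be dropped. Sharp bounds are hard to approximate in $\mathbb R^3$ (Theorem 6). Among classes of networks closed under topological minors, **excluding a minor is exactly the condition for a scheme to exist**, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Corollary 10).

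## 2 Related Work

Constructive control was introduced by Bartholdi, Tovey, and Trick (1992), and destructive control by Hemaspaandra, Hemaspaandra, and Rothe (2007). Bui et al. (2025) study the approximability of the standard, nongeographic control actions. For polling place control, Fitzsimmons and Lev (2020) give two-candidate algorithms on the line and when only a fixed number of places share voters. They also show that the natural greedy algorithm fails in the plane.

A chair who faces only supporters has a maximum coverage problem, for which Chaplick et al. (2018) give local search schemes in several planar settings. He, Cheng, and Dong (2026) study planar location with heterogeneous distance decay. In these problems reaching more clients is desirable, whereas we must also limit whom we reach.

The closest algorithmic work reduces network distances to small treewidth. For domination and independence with one common radius, Fox-Epstein, Klein, and Schild (2019) and Filtser and Le (2022) obtain schemes with $1+\varepsilon$ slack in the radius, on planar and minor-free graphs respectively. For all scales at once, Cohen-Addad et al. (2023) embed minor-free metrics into graphs of polylogarithmic treewidth, which leads to quasi-polynomial schemes. Theorem 2 preserves less than such an embedding, but it covers all scales with constant treewidth.

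Several of our ingredients are borrowed. Shifting goes back to Hochbaum and Maass (1985) and Baker (1994), and its use across scales to Erlebach, Jansen, and Seidel (2005). Representing an object by $1+\varepsilon$ copies on average is the idea behind the overlays of Dvořák (2018) and the clan embeddings of Filtser and Le (2021). Bourneuf and Pilipczuk (2024) use weak coloring numbers to control distances in minor-free metrics. Our low-dimensional construction is a variant of the usual random hierarchy (Talwar, 2004). The main new step is the way consecutive ranges of scales are joined on networks without discarding any voter or place.

## 3 Preliminaries

An election has a set $C$ of at least two candidates and a collection $V$ of voters. We use plurality, and write $V_c$ for the voters who rank $c$ first. Each voter $v$ has a location $x_v$ in a metric space $(\mathcal M,d)$, and $L\subseteq\mathcal M$ is the set of possible polling places. A *selection* is a nonempty set $S\subseteq L$. The closed ball of radius $r$ around $x$ is $B(x,r)$.

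Fix constants $D$ and $h$. We call the space *admissible* if it is one of the following:

- a metric of doubling dimension at most $D$, meaning that every ball is covered by $2^D$ balls of half the radius (this includes Euclidean spaces of fixed dimension);
- the shortest-path metric of a given connected $K_h$-minor-free graph with positive edge lengths.

Each voter has a nonincreasing *turnout function* $\pi_v:[0,\infty)\to[0,1]$, and votes with probability $\pi_v(d(x_v,S))$. The model of Fitzsimmons and Lev is the *sharp* case, in which $\pi_v(t)$ is $1$ for $t\le d_v$ and $0$ otherwise. A turnout function has *elasticity at most $\alpha$* if
$$\pi_v(\lambda t)\ge\lambda^{-\alpha}\pi_v(t)\qquad\text{for all }\lambda\ge1,\ t\ge0 .$$
An example is $\pi_v(t)=a_v/(1+(t/d_v)^\alpha)$, with arbitrary $a_v\in[0,1]$ and $d_v>0$ for each voter.

The expected turnout of a group $W\subseteq V$ is $T_W(S)=\sum_{v\in W}\pi_v(d(x_v,S))$. For an accuracy $\varepsilon\in(0,1)$ we also define
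$$T^-_W(S)=\sum_{v\in W}\pi_v\big((1+\varepsilon)\,d(x_v,S)\big),\qquad 
T^+_W(S)=\sum_{v\in W}\pi_v\Big(\frac{d(x_v,S)}{1+\varepsilon}\Big).$$
These are the turnouts when every trip is slightly longer or slightly shorter. If all elasticities are at most $\alpha$, then
$$(1+\varepsilon)^{-\alpha}\,T_W\le T_W^-\le T_W\le T_W^+\le(1+\varepsilon)^{\alpha}\,T_W. \tag{1}$$
We abbreviate $T_{V_c}$ to $T_c$.

We assume that the values of $\pi_v$ that we query are rational numbers computable in polynomial time. "With high probability" means with failure probability exponentially small in the input length.

### 3.1 Electoral Control

The *lead* of the preferred candidate $p$ under a selection $S$ is
$$\mu(S)=\frac{T_p(S)-\max_{c\ne p}T_c(S)}{T_V(S)}\in[-1,1],$$
with $\mu(S)=0$ if $T_V(S)=0$. The denominator is the expected number of votes cast, which may be much smaller than $|V|$.

**Name:** $\varepsilon$-Approximate Constructive Polling Place Control

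**Given:** Candidates $C$, voters $V$ with locations and turnout functions, places $L$, a candidate $p\in C$, and an integer $1\le k\le|L|$.

**Find:** A selection $S'$ with $|S'|\ge k$ such that $\mu(S')\ge\mu(S)-\varepsilon$ for every selection $S$ with $|S|\ge k$.

The destructive version minimizes $\mu$ instead. Our algorithms treat every size separately, so they also solve both problems with "exactly $k$" in place of "at least $k$."

## 4 The Two-Party System

We begin with two parties, or more generally with a fixed number of groups of voters. In this case a polynomial-size list of selections approximately realizes every outcome that the chair can achieve.

**Theorem 1.** *Fix $\varepsilon\in(0,1)$ and $q$. Given an election in an admissible space, with arbitrary turnout functions, and groups $W_1,\dots,W_q\subseteq V$, a randomized polynomial-time algorithm outputs a list of selections with the following property. With high probability, for every selection $S$ the list contains an $S'$ with $|S'|=|S|$ and*
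$$(1-\varepsilon)\,T^-_{W_i}(S)\ \le\ T_{W_i}(S')\ \le\ (1+\varepsilon)\,T^+_{W_i}(S)\qquad(i=1,\dots,q).$$

The proof replaces the geography by a circuit. An *OR-circuit* over $L$ is a directed acyclic graph with a distinguished source, called an *input*, for each place. Its other nodes are *gates*, and its edges are *wires*. A node $g$ *represents* the set $[g]$ of places whose inputs have a directed path to $g$. It is *on* under $S$ if $[g]\cap S\ne\emptyset$. A gate with no incoming wire represents the empty set. The treewidth of a circuit is that of its underlying undirected graph.

**Theorem 2.** *Fix $\varepsilon\in(0,1)$. Given places $L$ and finitely many balls in an admissible space, one can sample in polynomial time an OR-circuit over $L$, a tree decomposition of it, and a nonempty list $\Gamma(x,r)$ of nodes for each given ball $B(x,r)$, such that:*

1. *the width of the decomposition is bounded in terms of $\varepsilon$ and $D$ or $h$ alone;*
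2. *in every outcome, $\;L\cap B(x,r)\subseteq\bigcup_{g\in\Gamma(x,r)}[g]\subseteq B(x,(1+\varepsilon)r)$;*
3. *$\mathbb E\,|\Gamma(x,r)|\le1+\varepsilon$.*

Thus a ball is usually represented by a single node. When it is split among several nodes, counting all of them gives an upper bound on turnout, and ignoring the ball gives a lower bound. Both errors are small in expectation.

We prove Theorem 2 in Sections 4.1 and 4.2. To apply it we need a standard dynamic program with rounded values.

**Lemma 3.** *Suppose we are given an OR-circuit with a tree decomposition of constant width, and a constant number of nonnegative rational weight functions on its nodes. Let $\omega_i(S)$ be the total $i$th weight of the nodes that are on under $S$. For fixed $\gamma\in(0,1)$, one can compute in polynomial time a list that contains, for every $S$, a set $S'$ with $|S'|=|S|$ and $\omega_i(S)/(1+\gamma)\le\omega_i(S')\le(1+\gamma)\omega_i(S)$ for all $i$.*

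**Proof.** The circuit is acyclic. Hence an on/off labeling comes from a set of places exactly when every wire leaving an on node enters an on node, and every on gate has an on predecessor.

Process a nice tree decomposition with $N$ nodes from the leaves up. The *state* of a partial labeling records the labels in the current bag, which gates of the bag already have an on predecessor, and how many forgotten inputs are on. Its *value* is the vector of total weights of the forgotten on nodes. Partial labelings with the same state have the same completions.

Round each coordinate of the value down to a power of $1+\gamma/(2N)$, treating zero separately. Keep one partial labeling for each state and rounded value. The tables then have polynomial size. All weights are nonnegative, so each level of the decomposition changes a coordinate by a factor of at most $1+\gamma/(2N)$. The total factor is at most $e^{\gamma/2}\le1+\gamma$. ∎

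**Proof of Theorem 1.** Let $\sigma=1+\varepsilon$. For a voter $v$, let $r_1<\dots<r_n$ be the distinct numbers among $d(x_v,\ell)/\sigma$, $d(x_v,\ell)$, and $\sigma d(x_v,\ell)$, for $\ell\in L$. Replace $v$ by sharp voters $(x_v,r_j)$ of weight $w=\pi_v(r_j)-\pi_v(r_{j+1})\ge0$, where $\pi_v(r_{n+1})$ is read as $0$. The weights telescope, so $T$, $T^-$, and $T^+$ are unchanged. A sharp voter $(x,r)$ contributes to these three quantities when $d(x,S)$ is at most $r$, $r/\sigma$, and $\sigma r$, respectively.

Apply Theorem 2 with accuracy $\gamma=\varepsilon/(12q)$ to all the balls $B(x,r)$ and $B(x,r/\sigma)$. Summing over the sharp voters of $W_i$, define
$$U_i(S)=\sum w\cdot\big(\text{number of entries of }\Gamma(x,r)\text{ that are on}\big),$$
$$O_i(S)=\sum w\cdot\mathbf 1\big[\Gamma(x,r/\sigma)\text{ has a single entry, and it is on}\big].$$
Both are total weights of on nodes. By property 2, every selection $S'$ satisfies
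$$O_i(S')\le T_{W_i}(S')\le U_i(S').\tag{2}$$

Now fix $S$. Property 2 also gives $U_i(S)\le T^+_{W_i}(S)+X_i$ and $O_i(S)\ge T^-_{W_i}(S)-Y_i$, where
$$X_i=\sum_{d(x,S)\le\sigma r}w\,\big(|\Gamma(x,r)|-1\big),\qquad Y_i=\sum_{d(x,S)\le r/\sigma}w\,\big(|\Gamma(x,r/\sigma)|-1\big).$$
These variables are nonnegative. By property 3 their means are at most $\gamma T^+_{W_i}(S)$ and $\gamma T^-_{W_i}(S)$. By Markov's inequality, with probability at least $1/2$ we have $X_i\le\frac\varepsilon3T^+_{W_i}(S)$ and $Y_i\le\frac\varepsilon3T^-_{W_i}(S)$ for all $i$.

Apply Lemma 3 with accuracy $\varepsilon/3$ to the $2q$ functions $U_i,O_i$. On the event above, (2) shows that the set $S'$ corresponding to $S$ satisfies
$$\frac{1-\varepsilon/3}{1+\varepsilon/3}\,T^-_{W_i}(S)\le T_{W_i}(S')\le(1+\varepsilon/3)^2\,T^+_{W_i}(S),$$
which implies the required bounds. Take the union of the lists from $|L|+N$ independent runs, where $N$ is the input length. A union bound over all selections gives failure probability at most $2^{-N}$. ∎

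### 4.1 Spaces of Fixed Dimension

We first prove Theorem 2 in the simpler setting. In both settings we may assume that all radii are positive, since a ball of radius zero is represented by one input or by an empty gate. Whenever a list comes out empty we add an empty gate to it. All our upper bounds on list lengths are at least one, so they remain valid.

The following way of turning a cover into a random partition is adapted from the padded decompositions of Conroy and Filtser (2025).

**Lemma 4.** *Let $\rho>0$, let $J\ge2$ be an integer, and let $\mathcal D$ be a family of subsets of a finite metric space $X$, in which infinite distances are allowed. Suppose that each point lies in at most $s$ sets, and that each ball of radius $2J\rho$ is contained in some set. Then one can sample in polynomial time a map $\varphi:X\to\mathcal D$ such that, for every $x$, we have $x\in\varphi(x)$ and $\mathbb E\,|\varphi(B(x,\rho))|\le1+3s^2/J$.*

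**Proof.** For each $E\in\mathcal D$ draw $\xi_E$ independently and uniformly from $\{0,\rho,\dots,J\rho\}$. Let $\varphi(y)$ be a set maximizing the score $\min\{2J\rho,\,d(y,X\setminus E)\}+\xi_E$. Some score is at least $2J\rho$, so $d(y,X\setminus\varphi(y))\ge J\rho>\rho$. Hence every set chosen within $B(x,\rho)$ contains $x$.

Scores are $1$-Lipschitz in $y$. If two sets are both chosen within $B(x,\rho)$, their scores at $x$ therefore differ by at most $2\rho$. For a fixed pair this has probability at most $5/(J+1)$. The number of chosen sets is at most one plus the number of such pairs, so its mean is at most $1+5\binom s2/(J+1)\le 1+3s^2/J$. ∎

**Proof of Theorem 2 for doubling metrics.** Let $X$ consist of the places and the centers of the balls. An $R$-net is a maximal subset of $X$ with pairwise distances greater than $R$. The balls of radius $2R$ around its points cover each point at most $s=2^{O(D)}$ times, and every ball of radius $R$ is contained in one of them.

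Put $J=\lceil3s^2/\varepsilon\rceil$, $\Lambda=\lceil18J/\varepsilon\rceil$, and $\rho_j=\rho_0\Lambda^j$. Choose $\rho_0$ so that $\rho_2$ is smaller than every radius and every distance between two places. Polynomially many values of $j$ will suffice. Let $\varphi_j$ be given by Lemma 4 for $\rho_j$ and the cover obtained from a $2J\rho_j$-net.

We build nested partitions of $L$, fixing a representative place in each part. Let $\mathcal P_0$ consist of singletons. To form $\mathcal P_j$, merge the parts of $\mathcal P_{j-1}$ whose representatives have the same image under $\varphi_j$. The merged parts are the *children* of the new part. By induction, the parts of $\mathcal P_j$ have diameter at most
$$8J\rho_j+\varepsilon\rho_j\le9J\rho_j\le\varepsilon\rho_{j+1}/2 .$$
In particular $\mathcal P_1$ also consists of singletons. At higher levels, the children of a part correspond to distinct net points whose distances are $O(\Lambda)$ times the net spacing. So each part has $\Lambda^{O(D)}$ children.

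Represent each part by the OR of its children, starting from the inputs. For a ball $B(x,r)$, choose $j$ with $\rho_{j-1}/2<r\le\rho_j/2$. For each $P\in\mathcal P_j$ that meets the ball, put into $\Gamma(x,r)$ a new gate: the OR of the grandchildren of $P$ that meet the ball. These grandchildren have diameter at most $\varepsilon\rho_{j-1}/2<\varepsilon r$, which gives property 2. Each such $P$ has a child whose representative lies in $B(x,\rho_j)$. Thus $|\Gamma(x,r)|\le|\varphi_j(B(x,\rho_j))|$, which gives property 3.

Finally, give each part a bag containing its node and those of its children and grandchildren. Arrange these bags according to the hierarchy. Each ball gate for $P$ goes into its own copy of the bag of $P$, attached as a leaf. The width is $\Lambda^{O(D)}$. ∎

### 4.2 Road Networks

On a network a part can have unboundedly many children, as a star shows, so the argument above fails. We use five known results about $K_h$-minor-free graphs. The constants are positive integers that depend only on $h$ and the parameters quantified before them, and the objects can be found in randomized polynomial time. In (F2)–(F5) the graph is unweighted.

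**(F1) Shortcut partitions** (Chang et al., 2024, Theorem 1.2). There is a $\tau$ such that for every $\delta>0$ the vertices can be partitioned into connected *clusters* of diameter at most $\delta$, with the following property. In the graph obtained by contracting the clusters, the clusters of any $x$ and $y$ are joined by a path of at most $\tau\lceil d(x,y)/\delta\rceil$ edges, all of whose clusters meet one shortest $x$–$y$ path. We call it a *shortcut path*.

**(F2) Sparse covers** (Abraham et al., 2010; Filtser, 2024, Theorem 1). There are $\beta$ and $s$ such that for every $R$ there is a family of vertex sets with three properties. Each set induces a subgraph of diameter at most $\beta R$, each vertex lies in at most $s$ sets, and each ball of radius $R$ is contained in some set.

**(F3) Hubs** (van den Heuvel et al., 2017; see Dvořák, 2013, for the computation). For every $t$ there is a $c$ such that each vertex $y$ can be given a set $\mathrm{Hub}(y)\ni y$ of at most $c$ vertices, with two properties. Every walk of at most $t$ edges from $y$ to $y'$ contains a vertex of $\mathrm{Hub}(y)\cap\mathrm{Hub}(y')$. Also, $\mathrm{Reg}(z)=\{y:z\in\mathrm{Hub}(y)\}$ induces a subgraph in which every vertex is within $t$ edges of $z$. (Take an order with bounded weak $t$-coloring number, and put $z\in\mathrm{Hub}(y)$ when $z$ is the least vertex of some $y$–$z$ path with at most $t$ edges.)

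**(F4) Few intersections** (Nešetřil and Ossona de Mendez, 2012; Har-Peled and Quanrud, 2017). For every $t$ and $s$ there is a $c$ with the following property. Take an indexed family of vertex sets, each inducing a connected subgraph of radius at most $t$, with no vertex in more than $s$ of them. Then its intersection graph has an orientation with all outdegrees at most $c$. (Bounded expansion is preserved by replacing vertices with $s$-cliques and taking depth-$t$ minors, so the intersection graph has bounded degeneracy.)

**(F5) Overlays** (Dvořák, 2018, Corollary 5.16 of the full version). For every $t$ and $\eta>0$ there is a $c$ such that for a graph $Q$ one can sample a graph $H$ of treewidth at most $c$, a homomorphism $f:H\to Q$, and a rank in $\{0,\dots,t\}$ for each vertex of $H$. Call the elements of $f^{-1}(z)$ the *copies* of $z$. Each $z$ has a copy of rank $t$, and $\mathbb E|f^{-1}(z)|\le1+\eta$. If $y$ has rank $i\ge1$, then each neighbor of $f(y)$ has a copy of rank at least $i-1$ adjacent to $y$.

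In (F5) we fix one such adjacent copy for every $y$ and every neighbor of $f(y)$. A walk of at most $t$ edges in $Q$ then has a well-defined *lift* to $H$ from any rank-$t$ copy of its first vertex.

We will group the scales into long windows and use one overlay per window. The difficulty is a ball at the bottom of a window, whose radius is comparable with the parts built below it. We cannot ignore such a ball, since the dynamic program could then select places that bring out uncounted opponents. We represent it instead by a number of nodes whose mean does not depend on the length of the window. Long windows then make these balls rare enough.

**Proof of Theorem 2 for minor-free graphs.**

*Step 1: Constants and scales.* Take $\tau,\beta,s$ from (F1) and (F2), and put
$$\eta=\varepsilon/4,\quad \kappa=\lceil5/\varepsilon\rceil,\quad J=\lceil3s^2/\eta\rceil,\quad R=2J\tau(\kappa+1),$$
$$K=(\beta R+1)(\kappa+2)+2,\qquad t=\tau(\kappa K+1).$$
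Let $c_0$ be the constant of (F3) for $t$. Let $c_1$ be the constant of (F4) for radius $\max\{\beta R,t\}$ and overlap $s+c_0$. Only now do we choose the window length:
$$b=\lceil(2c_0c_1+4c_0)/\eta\rceil,\qquad\Lambda=K^b,\qquad t'=t\Lambda+\beta R.$$

Fix $\delta^*>0$ so that $\kappa\Lambda\delta^*$ is smaller than every radius and every distance between two places. Draw $u$ uniformly from $\{0,\dots,b-1\}$ and let $\delta_j=\delta^*K^{-u}\Lambda^j$. A ball of radius $r$ has *level* $j$ if $\kappa\delta_j\le r<\kappa\delta_{j+1}$. Every level is at least $1$, and we carry out the construction up to one more than the largest level, which is polynomially bounded. A ball of level $j$ is *small* if $r<\kappa K\delta_j$, and *large* otherwise. Since $\lfloor\log_K(r/(\kappa\delta_0))\rfloor$ is uniform modulo $b$, each ball is small with probability $1/b$. We condition on $u$, and make all further random choices independently.

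Let $Q_j$ be the contracted graph of (F1) for $\delta_j$, which is again $K_h$-minor-free. Write $Q_j(x)$ for the cluster containing $x$. Fix a vertex in each cluster $z$, and let $d(x,z)$ be the distance to that vertex. Every cluster $z$ on a shortcut path between $x$ and $y$ satisfies
$$d(x,z)+d(z,y)\le d(x,y)+2\delta_j.\tag{3}$$

*Step 2: Nested partitions of the places.* Let $Q'_j$ be the spanning subgraph of $Q_j$ that keeps an edge when its two clusters contain points at distance at most $(\kappa+1)\delta_j$. Apply (F2) to $Q'_j$ with radius $R$. Then apply Lemma 4 with $\rho=\tau(\kappa+1)$, obtaining a map $\varphi_j$.

Each part $A$ will have a representative $a_A\in A$. Let $\mathcal P_0$ consist of singletons. Form $\mathcal P_j$ by merging the parts $A'\in\mathcal P_{j-1}$ that have the same value of $\varphi_j(Q_j(a_{A'}))$. For a new part $A$, call this common cover set $D_A$, and let $a_A$ be the representative of one of its children. Distinct parts of $\mathcal P_j$ have distinct cover sets, and $Q_j(a_{A'})\in D_A$ for every child $A'$ of $A$.

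Two points in the clusters of $D_A$ are at distance at most $(\beta R+1)(\kappa+2)\delta_j$. By induction,
$$\operatorname{diam}(A)\le K\delta_j\le\delta_{j+1}\qquad\text{for }A\in\mathcal P_j.\tag{4}$$

Let $N_j(x)$ be the number of values of $\varphi_j$ on the ball of radius $\rho$ around $Q_j(x)$ in $Q'_j$. A part of $\mathcal P_j$ that meets $B(x,\kappa\delta_j)$ has a child whose representative is within $(\kappa+1)\delta_j$ of $x$. The shortcut path to that representative has at most $\rho$ edges and lies in $Q_j'$. Hence
$$\text{at most }N_j(x)\text{ parts of }\mathcal P_j\text{ meet }B(x,\kappa\delta_j),\qquad\mathbb E\,N_j(x)\le1+\eta.\tag{5}$$

*Step 3: What a part passes to its parent.* For $j\ge1$, apply (F3) to $Q_j$ with parameter $t$, obtaining $\mathrm{Hub}_j$ and $\mathrm{Reg}_j$. Apply (F4) to the family consisting of all $D_A$ with $A\in\mathcal P_j$ and all $\mathrm{Reg}_j(z)$. Whenever $D_A$ meets $\mathrm{Reg}_j(z)$, we say that *$A$ owns $z$* if the edge between them leaves $D_A$, and that *$z$ owns $A$* otherwise. Each part owns at most $c_1$ clusters, and each cluster owns at most $c_1$ parts.

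The *interface* of $A\in\mathcal P_j$ consists of the following constantly many gates:

- $g_A$, the OR of $g_{A'}$ over all children $A'$ of $A$;
- $\mathrm{out}(A,z,i)$, for each $z$ owned by $A$ and each integer $0\le i\le\kappa K+4$. This is the OR of $g_{A'}$ over the children with $d(a_{A'},z)\le i\delta_j$.

For $A\in\mathcal P_0$ the interface is just the input of its place, also denoted $g_A$, and $A$ owns nothing. In all cases $[g_A]=A$.

*Step 4: The gates inside a part.* For $j\ge0$, sample an overlay $(H_j,f_j)$ of $Q_j$ from (F5), with parameters $t'$ and $\eta$. The graph $H_j$ has bounded treewidth, so it excludes a fixed minor. Apply (F3) to it with parameter $t'$, obtaining $\mathrm{Hub}^H_j$ and $\mathrm{Reg}^H_j$. For each $A\in\mathcal P_j$ fix a rank-$t'$ copy $y_A$ of $Q_j(a_A)$. For each $P\in\mathcal P_{j+1}$ we build two kinds of lists.

**(a)** *For a point $x$ and $r\le(\kappa K+1)\delta_{j+1}$, we build a list $\mathrm{Ball}(P,x,r)$ of $|f_j^{-1}(Q_j(x))|$ gates. Together they represent a union of children of $P$. This union includes every child $A$ with $d(x,a_A)\le r$, and no child with $d(x,a_A)>r+3\delta_j$.*

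For $z'\in V(H_j)$ and each integer $0\le i\le(\kappa K+1)\Lambda+3$, let $\mathrm{near}(P,z',i)$ be the OR of $g_A$ over the children $A$ of $P$ such that
$$z'\in\mathrm{Hub}^H_j(y_A)\quad\text{and}\quad d(a_A,f_j(z'))\le i\delta_j .$$
For each copy $y$ of $Q_j(x)$, the list contains the OR of all gates $\mathrm{near}(P,z',i)$ such that
$$z'\in\mathrm{Hub}^H_j(y)\quad\text{and}\quad d(x,f_j(z'))+i\delta_j\le r+3\delta_j .$$

The triangle inequality excludes the distant children. Conversely, suppose that $d(x,a_A)\le r$. The shortcut path from $a_A$ to $x$ has at most $t\Lambda\le t'$ edges. Its lift from $y_A$ ends at some copy $y$ of $Q_j(x)$, and contains some $z'\in\mathrm{Hub}^H_j(y_A)\cap\mathrm{Hub}^H_j(y)$. By (3), both distance conditions hold for $i=\lceil d(a_A,f_j(z'))/\delta_j\rceil$. This proves (a). We build these lists only for the arguments used in Step 6.

**(b)** *For $j\ge1$, a cluster $z$ of $Q_j$, and $0\le i\le\kappa K+4$, we build a list $\mathrm{Via}(P,z,i)$ of $|f_j^{-1}(z)|$ gates. Together they represent the union of the sets $[\mathrm{out}(A,z,i)]$ over the children $A$ of $P$ that own $z$.*

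Fix a breadth-first tree of $\mathrm{Reg}_j(z)$ rooted at $z$. If $A$ owns $z$, choose a walk with two *legs*. The first runs inside $D_A$ from $Q_j(a_A)$ to a vertex of $\mathrm{Reg}_j(z)$, using at most $\beta R$ edges. The second follows the tree to $z$, using at most $t$ edges. Since $\beta R+t\le t'$, we can lift the walk from $y_A$, and the lift ends at a copy of $z$. For each copy $z'$ of $z$, the list contains a gate $\mathrm{col}(P,z',i)$. It is the OR of $\mathrm{out}(A,z,i)$ over the children $A$ whose lifted walk ends at $z'$. This proves (b).

*Step 5: Treewidth.* Fix $P\in\mathcal P_{j+1}$. We assign connected subsets of $H_j$ to nodes of the circuit.

- The interface nodes of a child $A$ get the set consisting of $y_A$ and the lifts of all first legs of $A$. For $j\ge1$ this set maps into $D_A$, so each vertex is used by at most $s$ children. For $j=0$ it is used by at most one, since distinct places lie in distinct clusters.
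- The gate $\mathrm{near}(P,z',i)$ gets $\mathrm{Reg}^H_j(z')$. A vertex $y$ is used by $|\mathrm{Hub}^H_j(y)|$ choices of $z'$.
- The gate $\mathrm{col}(P,z',i)$ gets $z'$ together with the lifts of all second legs that end at $z'$. If this set contains $y$, then $z=f_j(z')$ lies in $\mathrm{Hub}_j(f_j(y))$. Moreover, $y$ and $z$ determine $z'$, because both the tree and the lifting rule are fixed. So $y$ is used by at most $c_0$ choices of $z'$.

Thus each vertex of $H_j$ lies in the sets of constantly many nodes. If two of these nodes are joined by a wire, their sets intersect. They share $y_A$ in the case of a wire into a $\mathrm{near}$ gate, and the junction of the two lifted legs in the case of a wire into a $\mathrm{col}$ gate.

Take a tree decomposition of $H_j$ of constant width, and replace each vertex by the nodes whose sets contain it. Since the sets are connected, the result is a tree decomposition of constant width for these nodes. The gate of (a) that belongs to a copy $y$ has all its predecessors in any bag that contained $y$. We put that gate into its own copy of such a bag, attached as a leaf. Finally, we add the interface of $P$ to every bag.

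The decomposition for $P$ and the decomposition for a child $A$ share exactly the interface of $A$. This interface lies in a single bag of the former and in every bag of the latter, so we can join the two trees by an edge. Doing this throughout the hierarchy does not increase the width. This proves property 1.

*Step 6: The lists.* Let $B(x,r)$ have level $j$. By (5), at most $N_{j+1}(x)$ parts $P\in\mathcal P_{j+1}$ meet it.

If the ball is large, let $\Gamma(x,r)$ be the concatenation of the lists $\mathrm{Ball}(P,x,r+K\delta_j)$ over these parts. By (4) and (a), it covers $L\cap B(x,r)$, and it only represents places within
$$r+(2K+3)\delta_j\le(1+5/\kappa)r\le(1+\varepsilon)r$$
of $x$. Its length is at most $N_{j+1}(x)\,|f_j^{-1}(Q_j(x))|$. By independence, the mean of this product is at most $(1+\eta)^2$.

If the ball is small, let $\Gamma(x,r)$ be the concatenation of the following lists, over all $z\in\mathrm{Hub}_j(Q_j(x))$:

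1. $\mathrm{Ball}(A,x,r+\delta_j)$, for each $A\in\mathcal P_j$ owned by $z$.
2. $\mathrm{Via}(P,z,i_z)$, for each $P\in\mathcal P_{j+1}$ that meets the ball. Here $i_z$ is the largest integer with $d(x,z)+i_z\delta_j\le r+4\delta_j$, and the list is omitted if $i_z<0$.

Since $r<\kappa K\delta_j$, the arguments are in the permitted ranges. The lists of the first kind are built one level down, from $H_{j-1}$. Both kinds represent unions of parts of $\mathcal P_{j-1}$ whose representatives are within $r+4\delta_j$ of $x$. By (4), all represented places are within $r+5\delta_j\le(1+\varepsilon)r$ of $x$.

Conversely, let $\ell\in L\cap B(x,r)$. Let $A'\subseteq A\subseteq P$ be its parts in $\mathcal P_{j-1}$, $\mathcal P_j$, and $\mathcal P_{j+1}$. Then $d(x,a_{A'})\le r+\delta_j$, so the shortcut path in $Q_j$ between these two points has at most $t$ edges. It contains a cluster $z\in\mathrm{Hub}_j(Q_j(x))\cap\mathrm{Hub}_j(Q_j(a_{A'}))$. In particular $Q_j(a_{A'})\in D_A\cap\mathrm{Reg}_j(z)$, so one of $A$ and $z$ owns the other.

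If $z$ owns $A$, a list of the first kind covers $A'$. Suppose that $A$ owns $z$. By (3) we have $d(x,z)+d(z,a_{A'})\le r+3\delta_j$, and so $\lceil d(z,a_{A'})/\delta_j\rceil\le i_z$. Then $A'\subseteq[\mathrm{out}(A,z,i_z)]$, and a list of the second kind covers $A'$. This proves property 2.

The length of the list of a small ball is at most
$$c_0c_1\,\big|f_{j-1}^{-1}(Q_{j-1}(x))\big|+N_{j+1}(x)\sum_{z\in\mathrm{Hub}_j(Q_j(x))}\big|f_j^{-1}(z)\big|,$$
which has mean at most $2c_0c_1+4c_0\le\eta b$. Averaging over $u$, we get
$$\mathbb E\,|\Gamma(x,r)|\le(1+\eta)^2+\frac1b\cdot\eta b\le1+\varepsilon.$$
This proves property 3. All the objects have polynomial size and are constructed in polynomial time. ∎

### 4.3 Limits of the Approach

We next show that restrictions on both the space and the turnout functions are needed, even for two candidates. We reduce from the following problem, which is NP-hard for some constant $\gamma_0>0$ (Alimonti and Kann, 2000; Chlebík and Chlebíková, 2006).

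**Name:** Gap Cubic Vertex Cover

**Given:** A $3$-regular graph $G$ with vertices $1,\dots,n$ and edge set $E$, and an integer $0\le t\le n$.

**Question:** Is the minimum size $\mathrm{vc}(G)$ of a vertex cover at most $t-\gamma_0n$, or at least $t+\gamma_0n$?

Let $\mathrm{cov}(U)$ be the number of edges with an endpoint in $U$. Adding an endpoint of an uncovered edge never decreases $\mathrm{cov}(U)-|U|$, so
$$\max_U\,\big(\mathrm{cov}(U)-|U|\big)=|E|-\mathrm{vc}(G).\tag{6}$$

**Theorem 5.** *There is a $\gamma>0$ such that it is NP-hard to distinguish an optimal lead of at least $\gamma$ from one of at most $-\gamma$. This holds for two candidates on networks of maximum degree three, even when all voters have the same turnout function, of elasticity at most $1$.*

**Proof.** Subdivide each edge of $G$ into two edges of length $1$. Connect the components, and one new vertex $o$, by edges of length $2$ attached to distinct subdivision vertices. The places are the original vertices, and $k=1$. Put a supporter of $p$ at each subdivision vertex, an opponent at each original vertex, and $2n-t$ opponents at $o$.

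Let $\pi(y)$ be $1$ for $y\le1$, $1/y$ for $1\le y\le2$, and $1/2$ for $y\ge2$. Under a selection $S$, the supporters on covered edges and the opponents in $S$ vote with probability $1$. Everyone else votes with probability $1/2$. So twice the expected margin of $p$ is
$$|E|+\mathrm{cov}(S)-n-|S|-(2n-t).$$
By (6) and $|E|=3n/2$, its maximum is $t-\mathrm{vc}(G)$. There are at most $5n$ voters, so we can take $\gamma=\gamma_0/10$. ∎

**Theorem 6.** *The same gap problem is NP-hard for two candidates in $\mathbb R^3$ when all voters have the same sharp distance-bound.*

**Proof.** Let $\theta=1/(2n^2)$. For $l=1,\dots,n$, create the places
$$a_l=(2l\theta,\,0,\,1-l^2\theta^2),\qquad b_l=(0,\,2l\theta,\,l^2\theta^2-1).$$
For $1\le i,j\le n$, let $x_{ij}=(i\theta,j\theta,\zeta)$ with $\zeta=(j^2-i^2)\theta^2/2$. Expanding gives
$$\|x_{ij}-a_l\|^2=1+2\theta^2(l-i)^2+(l^2\theta^2+\zeta)^2,$$
$$\|x_{ij}-b_l\|^2=1+2\theta^2(l-j)^2+(l^2\theta^2-\zeta)^2.$$
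The last term in each line is at most $\theta^2$. So a voter at $x_{ij}$ with distance-bound $1+\theta^2/2$ reaches exactly $a_i$ and $b_j$.

Put a supporter at $x_{ij}$ for each edge $\{i,j\}$ with $i<j$, and an opponent at $x_{ii}$ for each vertex $i$. At one distant point put $|E|-t$ more opponents, with $2n+1$ further places within their reach. Set $k=2n+1$, so that these opponents always vote.

Given a selection of at least $k$ places, let $U$ be the set of indices $i$ for which $a_i$ or $b_i$ is open. The margin of $p$ is at most $\mathrm{cov}(U)-|U|-(|E|-t)$. Equality holds if both places are open for every $i\in U$, and the bound $k$ can always be met by opening all the distant places. By (6), the best margin is $t-\mathrm{vc}(G)$. There are at most $4n$ voters, and the theorem follows. ∎

## 5 Multi-Party System

The running time in Theorem 1 is exponential in the number of groups, so we cannot give each candidate a group of their own. Under plurality it is enough to divide the rivals at random into a constant number of blocs.

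**Lemma 7.** *Fix $\varepsilon\in(0,1)$. For elections in admissible spaces, with arbitrary turnout functions and any number of candidates, a randomized polynomial-time algorithm outputs a list with the following property. With high probability, for every selection $S$ it contains an $S'$ of the same size such that*
$$T_p(S')\ge(1-\varepsilon)T^-_p(S),\qquad \max_{c\ne p}T_c(S')\le(1+\varepsilon)\Big(\max_{c\ne p}T^+_c(S)+\varepsilon T^+_V(S)\Big),$$
$$(1-\varepsilon)T_V^-(S)\le T_V(S')\le(1+\varepsilon)T_V^+(S).$$

**Proof.** Assign each rival independently and uniformly to one of $b=\lceil2/\varepsilon^2\rceil$ blocs. Apply Theorem 1 to the groups $V$, $V_p$, and the supporters of each bloc.

Fix $S$ and write $t_c=T^+_c(S)$. Let $X$ be the sum of $t_ct_{c'}$ over the ordered pairs of distinct rivals in the same bloc. Then $\mathbb EX\le T_V^+(S)^2/b$, so $X\le\varepsilon^2T_V^+(S)^2$ with probability at least $1/2$.

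Suppose this happens. If the values $t_c$ in a bloc have sum $\Sigma$ and maximum $M$, then
$$X\ge\Sigma^2-M\Sigma\ge(\Sigma-M)^2 .$$
Hence $\Sigma\le M+\varepsilon T^+_V(S)$ for every bloc. A rival's tally under $S'$ is at most the tally of their bloc, so Theorem 1 gives all the required inequalities. Repeating the random assignment and taking a union bound over $S$ completes the proof. ∎

We can now prove the main result.

**Theorem 8.** *Fix $\alpha\ge0$ and $\varepsilon\in(0,1)$. Consider plurality elections with any number of candidates, in an admissible space, with turnout functions of elasticity at most $\alpha$. Then $\varepsilon$-Approximate Constructive and Destructive Polling Place Control can be solved, with high probability, in randomized polynomial time. The same holds if exactly $k$ places must be opened.*

**Proof.** Let $\zeta=\varepsilon/5$. Choose $\eta\in(0,\zeta]$ so that $(1-\eta)(1+\eta)^{-\alpha}\ge1-\zeta$ and $(1+\eta)^{\alpha+1}\le1+\zeta$. Run Lemma 7 with accuracy $\eta$, and return the listed selection of permitted size that has the largest lead.

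Let $S$ be optimal, let $S'$ be its counterpart in the list, and put $T=T_V(S)$. If $T=0$, then $T_V(S')=0$ by (1), and both leads are zero. Otherwise (1) gives
$$T_p(S')\ge T_p(S)-\zeta T,\qquad\max_{c\ne p}T_c(S')\le\max_{c\ne p}T_c(S)+3\zeta T,$$
and $T_V(S')=\lambda T$ with $|\lambda-1|\le\zeta$. Thus $\lambda\mu(S')\ge\mu(S)-4\zeta$. Since $|\mu(S')|\le1$, we get $\mu(S')\ge\mu(S)-5\zeta=\mu(S)-\varepsilon$.

For the destructive case, apply Theorem 1 with accuracy $\eta$ to the groups $V,V_p,V_c$, once for each rival $c$. Return the listed selection of permitted size that has the smallest lead. If $c$ is the strongest rival under an optimal $S$, the same estimates give $\lambda\mu(S')\le\mu(S)+\zeta$, and hence $\mu(S')\le\mu(S)+2\zeta$. ∎

A positive lead translates into a likely victory. Suppose that voters decide independently and that $\mu(S')\ge\varepsilon$. By Bernstein's inequality, $p$ is then the unique winner with probability at least $1-|C|\exp(-\varepsilon^2T_V(S')/3)$.

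We return to sharp distance-bounds. Call a selection $S$ *$\varepsilon$-robustly winning* if
$$T^-_p(S)\ge T^+_c(S)+\varepsilon T^+_V(S)\qquad\text{for all }c\ne p .$$
In words, $p$ keeps an $\varepsilon$ margin even if the bounds of its supporters shrink, and all other bounds grow, by a factor of $1+\varepsilon$.

**Theorem 9.** *Fix $\varepsilon\in(0,1)$. Consider plurality elections with sharp distance-bounds and any number of candidates, in an admissible space. There is a randomized polynomial-time algorithm that, with high probability, does the following for every $k$. If some selection of size $k$ is $\varepsilon$-robustly winning, it outputs a selection of size $k$ under which $p$ is a winner with the original distance-bounds.*

**Proof.** Run Lemma 7 with accuracy $\eta=\varepsilon/4$ and test every listed selection. Its inequalities remain true if $T^\pm$ are taken with accuracy $\varepsilon$, since this only lowers $T^-$ and raises $T^+$. So the counterpart $S'$ of a robustly winning $S$ satisfies
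$$T_p(S')\ge T_p^-(S)-\eta T_V^+(S)\ge\max_{c\ne p}T^+_c(S)+3\eta T_V^+(S)\ge\max_{c\ne p}T_c(S').$$
Thus $p$ is a winner under $S'$. ∎

In particular, the chair can win while opening at least as many places as the largest robustly winning selection. The inapproximability theorem of Fitzsimmons and Lev therefore depends on victories that are not robust.

Finally, consider a class of graphs closed under topological minors. For road networks, this means that we may delete roads and junctions, and merge two road segments that meet at a junction of degree two.

**Corollary 10.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, fix $\alpha\ge1$, and let $\mathcal G$ be a class closed under topological minors. Consider elections on connected graphs from $\mathcal G$, with arbitrary positive edge lengths and elasticity at most $\alpha$. Then $\varepsilon$-Approximate Constructive Polling Place Control has a randomized polynomial-time algorithm for every $\varepsilon>0$ if and only if $\mathcal G$ excludes a fixed minor.*

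**Proof.** If $\mathcal G$ excludes a minor, apply Theorem 8. Otherwise every graph is a minor of some member of $\mathcal G$. A minor of maximum degree at most three is also a topological minor. So $\mathcal G$ contains all such graphs, and Theorem 5 rules out an algorithm for $\varepsilon<\gamma$. ∎

## 6 Discussion and Future Work

When turnout has bounded elasticity, neither a fixed dimension nor a large field of candidates prevents a chair from computing a nearly optimal selection in polynomial time. The same holds on networks excluding a fixed minor. This is a statement about complexity only: the constants in our algorithms are very large, especially on networks.

The methods can also serve an auditor. The groups in Theorem 1 are arbitrary, and may be demographic instead of partisan. Under bounded elasticity, if some $k$ places meet given lower and upper turnout targets for a fixed number of groups, the list contains $k$ places that meet them up to a factor arbitrarily close to one.

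We do not settle whether the lead can be approximated in polynomial time for sharp distance-bounds in the plane, with no slack in the distances. Theorem 6 rules this out from dimension three onward. Other directions are scoring rules beyond plurality with many candidates, and turnout that depends on the queue at a polling place as well as on the trip to it.
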